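# Replaying the Longest Honeymoon: When Dynamic CQE in OWL 2 QL Has One Rewriting for All Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Controlled Query Evaluation (CQE) protects the confidential data in an ontology by confirming a true query whenever the earlier answers leave room for it. For OWL 2 QL and policies made of denials, its answers are known to be first-order rewritable. However, the rewriting is built for one query history and grows with it. We ask for which TBoxes and policies a single first-order query, reading the data and a table of the submitted queries, computes the answers for all histories. For histories of ground atoms we prove a decidable dichotomy: either such a query exists, or the problem is NL-hard. If no denial of the reduced policy has two atoms on the same pair of variables, we refine this into a decidable trichotomy between first-order, NL-complete and PTime-complete cases. For Boolean unions of conjunctive queries with at most $k\ge2$ atoms, a single rewriting exists exactly when the reduced policy has no joins. In the presence of a join, the problem is PTime-complete for ground conjunctions and, when $k\ge3$, $\mathrm P^{\mathrm{NP}}$-complete for unions.

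## 1 Introduction

In controlled query evaluation (CQE), a policy declares which information must stay confidential, and a censor withholds enough answers to enforce it. There are usually several incomparable ways of doing so. Building on an idea of Biskup and Bonatti [1], Bonatti, Cima, Lembo, Marconi, Rosati, Sauro and Savo [2] let the users' queries make the choice. Their method, dynCQE, confirms a query whenever some censor entails it together with the queries confirmed so far. It thereby postpones the first lie as long as possible, a property called the *longest honeymoon*.

The main computational result of [2] is that dynCQE is first-order (FO) rewritable in OWL 2 QL. This result treats the whole sequence of queries as fixed. The rewriting for the $n$-th query has $2^{n-1}$ disjuncts. A second rewriting is shorter, but it needs the previous answers and still grows with the history. The authors point to long histories as an obstacle to practical use.

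A running system keeps its queries in a log, which is just another table. It is therefore natural to ask:

> For which TBoxes and policies does one FO query, over the ABox and the query log, return the answers of dynCQE for every history?

We call such a query a *uniform rewriting*. When it exists, the answers form an SQL view. An auditor or a replica can then recompute any answer from the data and the log, and a long batch of queries can be answered in constant parallel time. The question thus asks whether the step-by-step character of the longest honeymoon is essential.

We answer it separately for every specification, allowing constants, self-joins and disconnected denials in the policy, and negative inclusions in the TBox. The answer is phrased in terms of the *reduced policy*, obtained by compiling the TBox into the denials and removing redundancy (Section 3).

Our main result concerns logs of ground atoms (Section 4). Every specification either has a uniform rewriting or gives an NL-hard problem, and it is decidable which. The difficulty is that dynCQE is not monotone. A confirmed atom may cause a refusal, which permits another confirmation, and so on. We show that whenever such effects travel far enough, they can be made to compute disjunctions.

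In Section 5 we determine the exact complexity when no reduced denial has two atoms on the same pair of variables: the problem is FO-definable, NL-complete or PTime-complete. We also show that, once queries may have two atoms, only join-free reduced policies have uniform rewritings. Sections 6 and 7 discuss related work and what remains open.

## 2 Preliminaries

We fix a finite set of atomic concepts and roles, and an infinite set of individuals. A *role* is an atomic role $P$ or its inverse $P^-$, and $P^-(a,b)$ stands for $P(b,a)$. An ABox is a finite set of ground atoms. TBoxes are written in $\textit{DL-Lite}_R$, the logic underlying OWL 2 QL. We write $\mathrm{cl}(\mathcal A)$ for the set of ground atoms entailed by $\mathcal T\cup\mathcal A$. BCQ and BUCQ abbreviate Boolean conjunctive query and Boolean union of conjunctive queries. We identify a BCQ with its set of atoms, and read it as an ABox by treating its variables as fresh individuals.

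**Proposition 1 ([4]).** *Let $\mathcal T$ be a $\textit{DL-Lite}_R$ TBox.*

1. *For every union of conjunctive queries $q$, possibly with free variables, one can compute a union $\mathit{PerfectRef}(q,\mathcal T)$ whose answers in any ABox $\mathcal A$ consistent with $\mathcal T$ are the certain answers to $q$ over $\mathcal T\cup\mathcal A$. A BUCQ is entailed only if one of its disjuncts is.*
2. *One can compute a constant-free BUCQ, with at most two atoms per disjunct, that is true in $\mathcal A$ iff $\mathcal T\cup\mathcal A$ is inconsistent.*

We recall the definitions of [2]. A *policy* $\mathcal P$ is a finite set of denials $q\to\bot$, where $q$ is a BCQ, and $q(\mathcal P)$ is the union of their bodies. A *specification* is a pair $\langle\mathcal T,\mathcal P\rangle$ with $\mathcal T\cup\mathcal P$ consistent. We call an ABox $X$ *safe* if $\mathcal T\cup\mathcal P\cup X$ is consistent. Given an ABox $\mathcal A$ consistent with $\mathcal T$, a *censor* is a safe subset of $\mathrm{cl}(\mathcal A)$.

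On a sequence $q_1,\dots,q_n$ of BUCQs, dynCQE starts with the pool of all maximal censors. If some censor in the pool entails $q_i$ together with $\mathcal T$, then $q_i$ is *confirmed* and only those censors are kept. Otherwise the pool is unchanged.

**Proposition 2 ([2, Theorem 3]).** *The query $q_i$ is confirmed iff there is a censor $\mathcal C$ such that $\mathcal T\cup\mathcal C$ entails $q_i$ and all the queries confirmed before it.*

Hardness for NL and PTime is meant under FO reductions. A problem that is hard in this sense is outside $\mathrm{AC}^0$ [8], and so is not FO-definable. We reduce from the evaluation of layered circuits. This problem is NL-complete for OR gates of unbounded fan-in, and PTime-complete both for NOR gates and for AND and OR gates [9, 11]. We also use $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$, a consequence of the closure of NL under complement [11].

## 3 Framework

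We consider three query languages. GA consists of the ground atoms, $\mathrm G_k$ of the conjunctions of at most $k$ ground atoms, and $\mathrm{BUCQ}_k$ of the BUCQs with at most $k$ atoms in total.

In each language, every query arises from one of finitely many templates by substituting individuals for parameters. A sequence of queries can therefore be stored as a *log*. This consists of a linearly ordered set of positions and one table per template, listing the positions at which the template is used and the values of its parameters. The log contains no answers.

**Definition 1 (Replay).** Fix a specification and a query language $\mathcal L$. The problem $\mathrm{Replay}(\mathcal L)$ takes an ABox consistent with $\mathcal T$ and a log of queries in $\mathcal L$, and asks whether the last query is confirmed. A *uniform rewriting* is an FO sentence over the ABox and the log that decides this problem.

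*Example 1.* We adapt the pharmaceutical example of [2]. Let $\mathcal T=\{\mathsf{Abc}\sqsubseteq\mathsf{Antiseizure}\}$, and consider denials with the following bodies:

- $\delta_1$: $\mathsf{buy}(x,y)\wedge\mathsf{Antiseizure}(y)$;
- $\delta_2$: $\mathsf{Minor}(x)\wedge\mathsf{buy}(x,y)$;
- $\delta_3$: $\mathsf{Minor}(x)\wedge\mathsf{buy}(x,y)\wedge\mathsf{Antiseizure}(y)$.

Under $\{\delta_1\}$, the earliest true query about the purchase or the classification of a drug decides which of these two kinds of facts will be disclosed for that drug. This gives a uniform rewriting for GA.

Under $\{\delta_1,\delta_2\}$, decisions propagate. Confirming $\mathsf{buy}(a,m)$ causes a later query $\mathsf{Minor}(a)$ to be refused. This lets $\mathsf{buy}(a,m')$ through, which causes $\mathsf{Antiseizure}(m')$ to be refused, and so on. We will see that $\mathrm{Replay}(\mathrm{GA})$ is NL-complete for this policy, and PTime-complete for $\{\delta_3\}$. ∎

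Let $H$ be a sequence of distinct elements, and let $\mathcal F$ be a nonempty family of sets closed under subsets. The *run* on $H$ scans the sequence, and *accepts* an element if it forms a member of $\mathcal F$ together with the elements accepted before. We compare subsets of $H$ lexicographically: the greater one contains the earliest element on which they differ. The result of the run is the greatest subset of $H$ in $\mathcal F$. This has the following immediate consequence.

**Lemma 1.** *If $\mathcal F$ is a finite union of nonempty families closed under subsets, then the result of the run for $\mathcal F$ is the greatest of the results for these families.*

For ground queries, dynCQE only has to keep the confirmed atoms safe.

**Lemma 2.** *In a log of ground conjunctions, a query is confirmed iff its atoms belong to $\mathrm{cl}(\mathcal A)$ and form a safe set together with the atoms confirmed earlier.*

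*Proof.* A safe subset of $\mathrm{cl}(\mathcal A)$ is itself a censor. Conversely, the ground atoms entailed by $\mathcal T$ and a censor form a safe subset of $\mathrm{cl}(\mathcal A)$. Now apply Proposition 2. ∎

A repeated query receives the same answer as before, and $\mathrm{cl}(\mathcal A)$ is FO-definable. False and repeated atoms can thus be removed from a GA log in FO. What remains is a *history*: a sequence of distinct ground atoms that is consistent with $\mathcal T$. Every history arises in this way, by taking its atoms as the ABox. Hence $\mathrm{Replay}(\mathrm{GA})$ amounts to computing the run on a history for the family of safe sets.

Let $K$ be the set of individuals in $\mathcal P$. All homomorphisms below fix $K$.

**Definition 2 (Reduced policy).** Start from the disjuncts of $\mathit{PerfectRef}(q(\mathcal P),\mathcal T)$. Discard those that are inconsistent with $\mathcal T$, and replace the others by their cores. Then, as long as one member maps homomorphically into another, discard the latter. The resulting set $U$ is the *reduced policy*.

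An ABox consistent with $\mathcal T$ is safe iff no member of $U$ is true in it. We will use the following standard consequence of minimality.

**Lemma 3.** *Let $q\in U$, and let $\pi$ be a homomorphism from an ABox $X$ to $q$. Then $X$ is consistent with $\mathcal T$. Moreover, $X$ is unsafe iff there is a homomorphism $h:q\to X$ such that $\pi\circ h$ is the identity.*

*Proof.* By Proposition 1(2), an inconsistency in $X$ would give one in $q$. If $h$ exists, then $X$ is unsafe. Conversely, let $h'$ map some $q'\in U$ into $X$. Then $\pi\circ h'$ maps $q'$ into $q$, so $q'=q$. Since $q$ is a core, $\pi\circ h'$ is an automorphism. Take $h=h'\circ(\pi\circ h')^{-1}$. ∎

Our classification uses three properties of BCQs. A BCQ is

- *hierarchical* [7] if, for any two variables, the sets of atoms containing them are nested or disjoint;
- *simple* if no two atoms contain the same two distinct variables;
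- *join-free* if no variable occurs in two atoms.

We say that $U$ has one of these properties if all its members do.

## 4 Uniform First-order Rewritability for Atomic Queries

We first dispose of non-hierarchical policies. We then reduce a hierarchical policy to finitely many systems of local constraints, called regimes. For each regime, we show that limited propagation gives a rewriting (Theorem 2), and that long propagation gives NL-hardness (Theorem 3). The dichotomy follows in Theorem 4.

**Theorem 1.** *If $U$ is not hierarchical, then $\mathrm{Replay}(\mathrm{GA})$ is PTime-complete.*

*Proof.* Membership follows from Lemma 2. For hardness, choose $q\in U$, variables $x,y$ and atoms $\alpha,\beta,\gamma$ of $q$ such that $\alpha$ contains $x$ but not $y$, $\beta$ contains both, and $\gamma$ contains $y$ but not $x$.

Take a layered NOR circuit. Let $u$ range over the gates of even layers and $v$ over those of odd layers. Let $\theta_{uv}$ replace $x$ and $y$ by new individuals $a_u$ and $b_v$. The atom $\alpha_u=\theta_{uv}(\alpha)$ depends only on $u$, and $\gamma_v=\theta_{uv}(\gamma)$ depends only on $v$. Let $B$ consist of

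- the atoms $\theta_{uv}(\delta)$, for all $u,v$ and all $\delta\in q\setminus\{\alpha,\beta,\gamma\}$;
- the atoms $\theta_{uv}(\beta)$, for all $u,v$ joined by a wire.

Apply Lemma 3 to the projection $a_u\mapsto x$, $b_v\mapsto y$. The only candidates for $h$ are the maps $\theta_{uv}$. Hence $B$ together with some of the gate atoms $\alpha_u,\gamma_v$ is unsafe iff two of the corresponding gates are joined by a wire.

The history lists $B$ and then the gate atoms, layer by layer. A gate atom is accepted iff no atom of one of its inputs was accepted. The run therefore evaluates the circuit. ∎

Until Theorem 4, we assume that $U$ is hierarchical. Call an individual *ordinary* if it is not in $K$. A ground atom is *global*, *local*, or a *link*, according as it contains zero, one, or two distinct ordinary individuals. The *features* of an ordinary individual $a$ in an ABox $X$ are

- the local atoms of $X$ containing $a$, with $a$ replaced by a placeholder;
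- the nonempty sets $e$ of roles such that, for some ordinary $b\ne a$, we have $R(a,b)\in X$ for all $R\in e$.

The set of these features is the *profile* of $a$. Let $f$ be the number of possible features.

The *summary* $\Sigma(X)$ consists of the global atoms of $X$ and all subsets of the profiles in $X$, including the empty set. There are finitely many summaries. If $X$ and $Y$ share no ordinary individual, then $\Sigma(X\cup Y)=\Sigma(X)\cup\Sigma(Y)$.

**Lemma 4.** *Let $\Sigma(X)\subseteq\Sigma(Y)$. If $Y$ is consistent with $\mathcal T$, then so is $X$. If $Y$ is safe, then so is $X$.*

*Proof.* BCQs with at most two atoms are hierarchical. By Proposition 1(2), it thus suffices to show that a hierarchical BCQ with constants in $K$ that has a match $h$ in $X$ is true in $Y$. Its ground atoms are global, and so belong to $Y$. We treat each remaining component, connected through variables, separately. Such a component has a variable $x$ that occurs in all its atoms.

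Suppose that $a=h(x)$ is ordinary. Choose $a'$ in $Y$ whose profile contains that of $a$. Send to $a'$ the variables that $h$ sends to $a$, and keep the values of $h$ that lie in $K$. For every other variable $y$, the atoms containing $y$ describe a feature $e$ of $a$. Send $y$ to a witness of this feature for $a'$.

Suppose that $h(x)\in K$. Substitute all values of $h$ that lie in $K$. Each atom is now global or has one variable $y$. The atoms containing $y$ describe features of $h(y)$, and some individual of $Y$ has all these features. ∎

**Definition 3 (Regime).** A *regime* is a pair $(\Omega,\Delta)$ in which $\Omega$ is the summary of an ABox consistent with $\mathcal T$, and $\Delta$ is maximal among the summaries of safe ABoxes that are subsets of $\Omega$. A history $H$ *fits* the regime if $\Sigma(H)\subseteq\Omega$. A set $X$ is *allowed* if $\Sigma(X)\subseteq\Delta$. The *problem of the regime* is to decide whether the last atom of a fitting history is accepted in the run for the allowed sets.

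Every ABox has a subset of bounded size with the same summary: keep the global atoms, and witnesses for the features of one individual per profile. So the regimes can be computed.

**Lemma 5.** *The problem of each regime FO-reduces to $\mathrm{Replay}(\mathrm{GA})$. If the problems of all regimes are FO-definable, or all belong to NL, then the same holds for $\mathrm{Replay}(\mathrm{GA})$.*

*Proof.* Fix a safe ABox $W$ with summary $\Delta$, whose ordinary individuals are fresh. If $H$ fits, then $W$ followed by $H$ is a history, by Lemma 4. For $X\subseteq H$ we have

$$W\cup X\text{ is safe}\iff X\text{ is allowed}.\tag{1}$$

The implication from left to right is the maximality of $\Delta$, and the converse is Lemma 4. Prefixing $W$ is therefore the required reduction.

For the second claim, let $H$ be any history and put $\Omega=\Sigma(H)$. The safe subsets of $H$ are exactly those allowed in some regime $(\Omega,\Delta)$. By Lemma 1, it suffices to identify $\Omega$ and to compare the results of finitely many runs. Both steps are first-order. ∎

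We now fix a regime. Global atoms are accepted or rejected independently of everything else, so we omit them, and "individual" will mean ordinary individual. An atom is accepted iff adding it leaves the profiles of its one or two individuals in $\Delta$. During a run, the *current profile* of an individual is its profile in the set of atoms accepted so far.

To *clamp* an individual to a set of features $\sigma\in\Delta$ is to require that its current profile remain a subset of $\sigma$. This condition can be checked separately for each local atom and for each neighbour.

**Lemma 6.** *Let $H$ be partitioned into $H_1$ and $H_2$, which share no individual other than $v$. Let $\sigma\in\Delta$ contain the current profile of $v$ at the end of the run on $H$. Then the answers on $H_2$ are those of the run on $H_2$ alone, with $v$ clamped to $\sigma$.*

*Proof.* We use induction along $H_2$. The conditions at individuals other than $v$ agree in the two runs. An atom accepted in the run on $H$ gives $v$ only features in $\sigma$. An atom rejected there because of $v$ would give $v$ a feature outside $\sigma$, since all subsets of $\sigma$ belong to $\Delta$. This feature is witnessed within $H_2$, so the clamp rejects the atom too. ∎

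The *graph* of a history joins two individuals when they occur in a common link. The *distance* between two atoms is the least distance between an individual of one and an individual of the other.

**Definition 4 (Cascade).** Put $D=2^{3f}$. A *cascade* is a fitting history whose graph is a forest, together with atoms $\alpha$ and $\omega$ at distance at least $D$, such that deleting $\alpha$ changes the answer to $\omega$.

**Theorem 2.** *If a regime has no cascade, then its problem is FO-definable.*

*Proof.* Let $H$ be a fitting history of length $n$, and let $a$ be an individual. The unravelling $H_d(a)$ has as its individuals the non-backtracking walks from $a$ with at most $d$ edges. Each walk carries copies of the local atoms of its last individual. Each one-step extension carries copies of the links on its last edge.

Copies are ordered as their originals. Two copies of the same atom share no individual, so their relative order does not matter. The result is a fitting history whose graph is a tree.

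A copy of the $t$-th atom whose individuals have depth at most $d-t$ receives the same answer as the original. This follows by induction on $t$. Indeed, these individuals carry one copy of every atom at their originals, and those copies reach depth at most $d-t+1$. So the answers at the root are correct when $d>\max(n,D)$.

Now delete the atoms outside $H_{D+1}(a)$, one at a time. Each has distance at least $D$ from every atom at the root. Since there is no cascade, the answers at the root never change. They are therefore already correct in $H_{D+1}(a)$.

It remains to define these answers in FO. For $d\ge1$ and adjacent $a,b$, consider the branch of $H_d(a)$ through $b$, with $a$ clamped to $\sigma$. Let $Y^d_\sigma(a,b)$ be the set of links between $a$ and $b$ that it accepts. If $b$ is also clamped, to $\tau$, then the accepted atoms at $b$ are

1. the links between $a$ and $b$ accepted under the two clamps, which depend only on the order of boundedly many atoms;
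2. the local atoms of $b$ whose features belong to $\tau$;
3. when $d>1$, the atoms of $Y^{d-1}_\tau(b,c)$, for all neighbours $c\ne a$ of $b$.

By induction on $d$, this set is FO-definable for each $\tau$. By Lemma 1, the run with $b$ unclamped is the greatest of these runs, as $\tau$ ranges over the feature sets in $\Delta$. Two of these runs can first differ only at an atom containing $b$. They can thus be compared using the sets just described, and $Y^d_\sigma$ is FO-definable. The same comparison at the root, using items 2 and 3 with all its neighbours, defines the answers at $a$. ∎

A cascade carries one bit along a path. To obtain NL-hardness we must also merge bits, although the links that carry different values may interfere with each other. Lemma 7 below overcomes this difficulty.

**Theorem 3.** *If a regime has a cascade, then its problem is NL-hard.*

*Proof.* Let $(H,\alpha,\omega)$ be a cascade. The two atoms lie in the same component. Take a shortest path $v_0,\dots,v_m$ from an individual of $\alpha$ to one of $\omega$, so that $m\ge D$. Let $\Phi_j$ be the profile of $v_j$ in the whole of $H$.

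*States.* Call a profile *attainable* if it occurs in some allowed set. A *$j$-state* is a maximal attainable subset of $\Phi_j$. To *offer* a set of features to $v$ is to append atoms witnessing them, in a fixed order, with a fresh neighbour for each set of roles.

Suppose that the profile of $v$ in a fitting history is contained in $\Phi_j$, and offer $\Phi_j$ to $v$. The history still fits, because the profile of each fresh neighbour is contained in that of a neighbour of $v_j$. The resulting current profile $\sigma$ of $v$ depends only on its current profile before the offer.

Moreover, $\sigma$ is a $j$-state. To see this, let $\sigma\subseteq\tau\subseteq\Phi_j$ with $\tau$ attainable. While a feature of $\tau$ is being offered, the profile of $v$ stays within $\tau$. The profile of the fresh neighbour stays within that of a witness in an allowed set. So the feature is accepted, and $\tau\subseteq\sigma$. For the same reason, offering a $j$-state to a fresh individual puts it in exactly that state.

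By maximality, an individual that has reached a $j$-state behaves as if clamped to it, provided its profile in the whole history is contained in $\Phi_j$. In particular, later atoms do not change its state.

*Relays.* For $1\le j\le m$, a *$j$-relay* is a fitting history $g$ with two designated individuals, an input $u$ and an output $v$. The input occurs only in links with $v$. The profiles of $u$ and $v$ in $g$ are contained in $\Phi_{j-1}$ and $\Phi_j$, respectively.

Given $(j-1)$-states $\sigma_1,\dots,\sigma_r$, replace $u$ by $u_1,\dots,u_r$, and each atom at $u$ by its $r$ copies, consecutively and in this order. Run the history with $u_i$ clamped to $\sigma_i$, and then offer $\Phi_j$ to $v$. We denote the resulting $j$-state of $v$ by $g(\sigma_1,\dots,\sigma_r)$.

An argument equal to an earlier argument can be deleted without changing this value. Indeed, by induction along $g$, its copy of each link receives the same answer as the earlier copy, and gives $v$ no new feature.

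The cascade provides a $j$-relay $g_j$. It consists of the links between $v_{j-1}$ and $v_j$, and all atoms on the $v_j$ side of that edge. It does not contain $\alpha$. Let $\sigma_j$ be the state obtained by offering $\Phi_j$ to $v_j$ after the run on $H$. Define $\sigma'_j$ in the same way with $\alpha$ deleted. Lemma 6 gives

$$g_j(\sigma_{j-1})=\sigma_j,\qquad g_j(\sigma'_{j-1})=\sigma'_j.$$

It also gives $\sigma_m\ne\sigma'_m$, since otherwise clamping $v_m$ would yield the same answer to $\omega$ in both runs.

**Lemma 7.** *Let $o$ be a function on the $j$-states, and let $\sigma,\tau$ be $(j-1)$-states. Suppose that some $j$-relay $g$ satisfies $o(g(\sigma))\ne o(g(\tau))$. Then some $j$-relay $g'$ satisfies*

$$o(g'(\sigma))\ne o(g'(\sigma,\tau))\quad\text{or}\quad o(g'(\tau))\ne o(g'(\tau,\sigma)).$$

*Proof.* Suppose instead that every $j$-relay $g$ satisfies

$$o(g(\sigma,\tau))=o(g(\sigma)),\qquad o(g(\tau,\sigma))=o(g(\tau)).\tag{2}$$

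Choose a shortest $g$ with $o(g(\sigma))\ne o(g(\tau))$. We consider four runs, up to the final offer of $\Phi_j$. The two *pure* runs have arguments $\sigma$ and $\tau$. The two *mixed* runs have arguments $(\sigma,\tau)$ and $(\tau,\sigma)$.

Moving accepted atoms earlier does not change the result of a run. We may thus assume that the atoms accepted in both pure runs form a prefix of $g$.

No atom has all its copies rejected in both mixed runs. Otherwise we could delete it without changing the two mixed values. By (2), the pure values of the shorter relay would still be separated by $o$.

We now show, by induction along $g$, that the following holds in both mixed runs. An atom not containing $u$ is accepted, as it is in both pure runs. The $\sigma$-copy of a link at $u$ is accepted iff that link is accepted in the pure run for $\sigma$, and likewise for $\tau$.

This holds on the prefix, since duplicating links creates no new feature of $v$. Let $\beta$ be an atom after the prefix. It is rejected in a pure run, say the one for $\tau$. By induction, the atoms accepted so far in either mixed run include those accepted in either pure run. So $\beta$, or its $\tau$-copy if it contains $u$, is rejected in both mixed runs.

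It follows that $\beta$ contains $u$, and that its $\sigma$-copy is accepted in at least one mixed run. This copy meets the same set of accepted atoms in both mixed runs, so it is accepted in both. It is also accepted in the pure run for $\sigma$, where it meets a subset of that set. This completes the induction.

The two mixed runs therefore give $v$ the same current profile, and $g(\sigma,\tau)=g(\tau,\sigma)$. Together with (2), this contradicts the choice of $g$. ∎

*OR gates.* Let $o_j=g_m\circ\dots\circ g_{j+1}$, with $o_m$ the identity. We construct pairs $\Pi_j$ of $j$-states separated by $o_j$, starting with $\Pi_0=\{\sigma_0,\sigma'_0\}$. Since $o_{j-1}=o_j\circ g_j$, Lemma 7 applies to $\Pi_{j-1}$ and $o_j$. It gives a relay $g'_j$ and a naming $\Pi_{j-1}=\{\sigma,\tau\}$ such that $o_j$ separates

$$\Pi_j=\{g'_j(\sigma),\ g'_j(\sigma,\tau)\}.$$

Fix the first argument of $g'_j$ to $\sigma$, and supply any number of further arguments from $\Pi_{j-1}$. The value is $g'_j(\sigma,\tau)$ if one of them is $\tau$, and $g'_j(\sigma)$ otherwise. With a single further argument, this is a bijection from $\Pi_{j-1}$ to $\Pi_j$.

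Since $m\ge2^{3f}$, there are $i<j$ with $\Phi_i=\Phi_j$ and $\Pi_i=\Pi_j$. Call the elements of this pair $0$ and $1$, where $0$ is the fixed argument of $g'_{i+1}$. Compose $g'_{i+1}$, with arbitrarily many further arguments, with the bijections given by $g'_{i+2},\dots,g'_j$. The composite computes OR followed by a permutation of $\{0,1\}$. Applying it again, to a single argument, cancels the permutation. We thus have an OR gate whose output can serve as an input to other gates.

Given a layered OR circuit, we create its constants and the fixed arguments by offering states to fresh individuals. We then list one copy of the gate construction per gate, layer by layer. The resulting history fits. Every input has reached its state before it is read, so it behaves as if clamped and can be read arbitrarily often.

Finally, choose a feature that belongs to state $1$ but not to state $0$, taking it minimal if it is a set of roles. Such a feature exists because both states are maximal. Offer it to the output of the circuit. The last atom is accepted iff the circuit evaluates to $1$. The history consists of fixed blocks indexed by gates and wires, so the reduction is first-order. ∎

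To make the classification effective, we bound the size of cascades.

**Proposition 3.** *It is decidable whether a regime has a cascade.*

*Proof.* Take a cascade with as few atoms as possible, and compare the runs with and without $\alpha$. Note that deleting atoms cannot decrease distances. By minimality, no atom is rejected in both runs. Also, $\omega$ is the last atom, and the only one at distance at least $D$ from $\alpha$ on which the runs differ.

Every other difference than $\alpha$ itself occurs at an atom sharing an individual with an earlier difference. So $\omega$ has distance exactly $D$, and all more distant atoms are accepted in both runs.

There is no atom at distance greater than $D+1$. Deleting all such atoms would leave those at distance $D+1$ accepted, and would therefore not affect those at distance at most $D$. Hence the graph is a tree of depth at most $D+3$, when rooted at an individual of $\alpha$.

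Consider the branch through a child of an individual $v$. If it contains neither $\alpha$ nor $\omega$, and never enlarges the current profile of $v$ in either run, then it can be deleted. A profile grows at most $f$ times per run, so $v$ has at most $2f+2$ children. The size of a smallest cascade is thus computably bounded, and we can search exhaustively. ∎

**Theorem 4 (Dichotomy).** *For every $\textit{DL-Lite}_R$ specification, the following are equivalent:*

1. *$\mathrm{Replay}(\mathrm{GA})$ has a uniform rewriting;*
2. *$\mathrm{Replay}(\mathrm{GA})$ is in $\mathrm{AC}^0$;*
3. *the reduced policy is hierarchical and no regime has a cascade.*

*These conditions are decidable. If they hold, a uniform rewriting can be computed. If they fail, $\mathrm{Replay}(\mathrm{GA})$ is NL-hard.*

*Proof.* Condition 1 implies condition 2. Condition 3 implies condition 1 by Theorem 2 and Lemma 5, whose constructions are effective. If condition 3 fails, the problem is NL-hard by Theorem 1, or by Theorem 3 and Lemma 5. So condition 2 fails too. Decidability follows from Proposition 3. ∎

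*Example 2.* Let $\mathcal T=\emptyset$, and let the denials have the bodies

$$A(x)\wedge R(x,y)\wedge S(x,y),\qquad R(x,y)\wedge B(y),\qquad S(x,y)\wedge B(y).$$

As with $\{\delta_1,\delta_2\}$, each role is constrained at both ends. Nevertheless, there is a uniform rewriting.

For each $b$, the first atom of the history among $B(b)$, $R(\cdot,b)$ and $S(\cdot,b)$ is always accepted. This settles all conflicts caused by the last two denials, and we discard the atoms that lose them. The first remaining role atom on each pair $(a,b)$ is accepted. For each $a$, the earliest among $A(a)$ and the second atoms of the pairs $(a,\cdot)$ then settles the first denial. ∎

## 5 Exact Complexity and Larger Queries

For simple policies, we can locate the boundary between NL and PTime as well. Assume that $U$ is simple and hierarchical, and fix a regime.

Call a feature a *letter* if it is a local atom or consists of a single role. For a simple query, the proof of Lemma 4 uses only letters. By (1), a subset of a fitting history is therefore allowed iff the letters of each profile form a set in $\Delta$. Call a role $R$ *usable* if both letters $R$ and $R^-$, taken singly, form sets in $\Delta$. Links with other roles are always rejected, and we omit them.

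An *$S$-test* is a word of local features and usable roles that ends in $S^-$, and whose set of letters belongs to $\Omega$. It defines a Boolean function with one variable for each role occurrence before the last letter. That role is the *type* of the variable.

To evaluate the function, delete the occurrences whose variables are $0$. Then scan the word, starting with the empty set, and accept and add a letter whenever the resulting set belongs to $\Delta$. The value is $1$ iff the last letter is accepted.

**Definition 5 (Influence graph).** The *influence graph* has the usable roles as vertices. It has an arc $R\to S$ if some $S$-test depends on a variable of type $R$. A strongly connected component $C$ is *hard* if, for some $S\in C$, fixing variables turns an $S$-test into $\neg x$ or $x\wedge y$, where the remaining variables have types in $C$.

Arcs and hard components can be computed. A witness for either is a word with one or two marked occurrences. A finite automaton can track its set of letters and its at most four scans.

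**Theorem 5 (Trichotomy).** *Let the reduced policy be simple. Then $\mathrm{Replay}(\mathrm{GA})$*

1. *is PTime-complete if $U$ is not hierarchical or some regime has a hard component;*
2. *otherwise, is NL-complete if the influence graph of some regime has a cycle;*
3. *otherwise, has a uniform rewriting.*

*It is decidable which case holds.*

*Proof.* By Theorem 1 and Lemma 5, it suffices to classify the problem of one regime.

*Upper bounds.* Give each link two bits, one for each orientation. The bit of $S(a,b)$ has type $S$, and says whether $b$ can add $S^-$ to its current letters when the link arrives. The link is accepted iff both bits are $1$.

The current letters of $b$ evolve as in the scan of the word formed by its atoms, where the occurrence for $R(b,c)$ is retained iff the bit of $R(b,c)$ is $1$. So each bit of type $S$ is an $S$-test applied to earlier bits. Tests can be evaluated in FO, because the set of letters grows at most $f$ times. If the influence graph is acyclic, we can therefore define the bits in FO, type by type, setting irrelevant variables to $0$.

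If no component is hard, we process the components in topological order. Consider a test for a bit whose type lies in $C$. Substitute the true values for the bits of earlier components, and $0$ for those of later components, which are irrelevant.

The remaining function has no restriction $\neg x$, so it is monotone. It has no restriction $x\wedge y$, so each minimal satisfying assignment contains at most one $1$. The function is thus constant or a disjunction of variables. It can be identified by evaluating it on the zero vector and the unit vectors.

Computing the bits of $C$ is consequently a reachability problem, in a graph that is FO-definable from the history and the earlier bits. The number of components is fixed, so the problem is in NL.

*Lower bounds.* A *wire of type $S$* is an individual $b$ that has been given atoms for an $S$-test, except for its last letter. Its value says whether it would accept $S^-$. A later link $S(a,b)$ acts at $a$ as an occurrence of $S$ that is retained iff this value is $1$. Reading the wire in this way does not change its value.

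Any restriction of a test can therefore be implemented at a fresh individual. We link variable occurrences to distinct input wires, link occurrences fixed to $1$ to fresh individuals, and omit those fixed to $0$. The history fits, since the letters of a test form a set in $\Omega$. Moreover, replacing one variable occurrence by consecutive links to several wires substitutes their disjunction for that variable.

Each arc $R\to S$ thus provides the identity or negation from type $R$ to type $S$, and both constants of type $S$. Going twice around a cycle, with a disjunction at the start, gives an OR gate for each type on the cycle. A final link to a fresh individual reads the output. This proves NL-hardness in case 2.

Now let $C$ be hard, so that OR gates exist for all its types. Suppose that a restriction gives negation from $R$ to $S$ within $C$, and choose a return path from $S$ to $R$. If this path gives the identity, we have negation on type $R$, and hence AND. If it gives negation, we obtain AND by negating two inputs, taking their disjunction in type $S$, and returning to $R$.

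If there is no such negation, then all arcs within $C$ give identities, and the restriction $x\wedge y$ yields AND on any type in $C$. In every case we can evaluate circuits with AND and OR gates. ∎

*Example 3.* Consider $\{\delta_1,\delta_2\}$ from Example 1. A test ending in $\mathsf{buy}$ is constantly true if it does not contain $\mathsf{Minor}$. Otherwise it is the disjunction of the occurrences of $\mathsf{buy}$ before the first $\mathsf{Minor}$. Tests ending in $\mathsf{buy}^-$ are analogous. So no component is hard, and the regime with the largest $\Omega$ has the cycle $\mathsf{buy}\to\mathsf{buy}^-\to\mathsf{buy}$. The problem is NL-complete.

The policy $\{\delta_3\}$ is not hierarchical, and gives a PTime-complete problem. So does the hierarchical denial $R(x,y)\wedge R(y,z)\to\bot$ with an empty TBox, because its $R$-test $R\,R^-$ computes negation. ∎

We finally turn to larger queries, for arbitrary specifications. Here the user can connect unrelated individuals within one query, and the boundary moves.

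**Theorem 6.** *If the reduced policy is join-free, then $\mathrm{Replay}(\mathrm{BUCQ}_k)$ has a uniform rewriting for every $k$. Otherwise, $\mathrm{Replay}(\mathrm G_k)$ is PTime-complete for every $k\ge2$, and $\mathrm{Replay}(\mathrm{BUCQ}_k)$ is $\mathrm P^{\mathrm{NP}}$-complete under polynomial-time reductions for every $k\ge3$. In particular, for $k\ge2$, either language admits a uniform rewriting iff the reduced policy is join-free.*

*Proof.* A join-free BCQ is false in an ABox iff one of its atoms has no instance there. For each choice $s$ of one atom from every member of $U$, let $\mathcal C_s$ be $\mathrm{cl}(\mathcal A)$ without the instances of the chosen atoms. These finitely many sets are FO-definable censors, and every censor is contained in one of them.

Let $E_s$ be the set of positions whose queries are entailed by $\mathcal T\cup\mathcal C_s$. It is FO-definable, by Proposition 1(1) applied to each template. By Proposition 2 and Lemma 1, the confirmed positions form the greatest of the sets $E_s$. This gives a uniform rewriting.

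Now let a variable $x$ occur in two atoms $\alpha_0,\alpha_1$ of some $q\in U$. For each index $v$, let $\theta_v$ replace $x$ by a new individual $a_v$. Put $v^0=\theta_v(\alpha_0)$ and $v^1=\theta_v(\alpha_1)$, and let $B$ contain the images of all other atoms of $q$.

By Lemma 3, $B$ together with some of the atoms $v^0,v^1$ is unsafe iff both atoms of some index are present. We take all these atoms as the ABox, and start the log with the atoms of $B$.

Given a NOR circuit, use its gates as indices and process them layer by layer. For a gate $v$, ask $u^1\wedge v^0$ for every input $u$ of $v$, and then ask $v^1$. By induction, the confirmed atom of index $v$ is $v^b$, where $b$ is the value of the gate. This proves PTime-hardness, and membership follows from Lemma 2.

For unions, we use the following $\mathrm P^{\mathrm{NP}}$-complete problem [13]: given a satisfiable 3CNF formula with variables $v_1,\dots,v_n$ and an index $j$, is $v_j$ true in the lexicographically greatest satisfying assignment? Ask each clause as a disjunction of atoms $v^0,v^1$, and then ask $v_1^1,\dots,v_j^1$.

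By Proposition 1(1), a set of these queries is entailed, together with $B$, by some censor iff it is propositionally satisfiable. So all clauses are confirmed, and the remaining answers follow the greatest assignment. For membership, Proposition 2 decides each query with one NP call. ∎

## 6 Related Work

The closest work is [2] and its development in [3]. The latter proves an $\mathrm{AC}^0$ data complexity bound for Boolean queries under several maximally cooperative semantics. It also shows that this bound does not extend to open queries, and identifies tractable semantics for full conjunctive queries. Those results concern query languages and semantics as a whole. Ours classify individual specifications when the history is part of the input. Censors selected through declared priorities are studied in [5].

The result of a run on ground atoms is the preferred repair for a total order on the facts, in the sense of [16]. It is also the lexicographically first maximal independent set of the conflict hypergraph. Cook [6] proved this problem PTime-complete for graphs, and our NOR encodings are of the kind used for that result. Miyano [15] proved PTime-completeness of greedy vertex selection for nontrivial hereditary graph properties. Hassan and Hemaspaandra [10] study the complexity within PTime of greedy edge selection. Our forbidden patterns are matched by homomorphisms, which allows individuals to be duplicated freely. The gates in Theorems 3 and 5 rely on this.

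Lutz and Sabellek [14] proved an $\mathrm{AC}^0$/NL/PTime trichotomy for ontology-mediated queries based on $\mathcal{EL}$. We borrow their plan of deriving a rewriting from bounded depth and NL-hardness from pumping. Their queries are monotone in the data. Runs are not, which is why we need Lemma 7.

Hierarchical queries come from probabilistic databases [7]. Jha and Suciu [12] characterize the unions of conjunctive queries with small ordered decision diagrams as the inversion-free ones. The boundary in Theorem 4 is different, since the policy of Example 2 has an inversion.

## 7 Conclusions

We have determined which OWL 2 QL specifications admit one first-order rewriting of dynCQE for all histories, both for ground atoms and for Boolean queries with at most $k\ge2$ atoms. For ground atoms, some policies with joins admit such a rewriting. Adding one denial can destroy it, and the problem then becomes at least NL-hard.

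Our trichotomy assumes a simple reduced policy. For hierarchical policies with several atoms on the same pair of variables, Theorem 4 decides rewritability. We do not know whether every remaining case is NL-complete or PTime-complete. It would also be interesting to classify logs restricted to a prescribed set of query templates, and policies with number restrictions, where individuals can no longer be duplicated freely.
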